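# The optimal rate of sufficing regret in Gaussian multi-armed bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficing agent incurs regret only while its posterior probability of playing the best arm is at most $1-\delta$. We ask how much regret this allowance can save, and show that it changes the exponent of the regret. For $N$ Gaussian arms, the minimax sufficing regret over horizon $T$ is $T^{\max\{1-\theta,0\}/2+o(1)}$, where $\theta=\theta(N,\delta)$ is an explicit minimum of multiples of Ornstein–Uhlenbeck eigenvalues. When $\theta\le1$, the optimal dependence on a small gap $\Delta$ is $\Delta^{\theta-1+o(1)}$, rather than $1/\Delta$. For two arms and 95% confidence these rates are about $T^{0.33}$ and $\Delta^{-0.66}$. The lower bound holds for every policy. It is matched, up to an arbitrarily small loss in the exponent, by an Upper Credible Limit (UCL) algorithm that knows neither the gaps nor the horizon.

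## I. Introduction

A decision maker comparing uncertain options often stops questioning a choice once it looks sufficiently likely to be the best. This is one aspect of what Simon called satisficing [1]. It also underlies the practice of accepting a design when its posterior probability of being best passes a level such as 95%.

Reverdy, Srivastava and Leonard [2] formalized this idea for bandit problems. They distinguished *satisfaction*, a threshold on reward, from *sufficiency*, a threshold on confidence. In their $\delta$-sufficing problem, a pull is free of regret if the agent is more than $1-\delta$ sure that the arm is best. They related the problem to Probably Approximately Correct (PAC) learning and stated upper and lower bounds that correspond to regret of order $\Delta^{-1}\log(1/\delta)$ for an arm with gap $\Delta$.

Later work has concentrated on satisfaction. A correction [3] repaired the analysis of the satisfaction algorithm of [2]. Michel et al. [4] and Feng et al. [5] obtained bounded regret relative to a known threshold, with no reference to beliefs. Without a threshold, the algorithm of [6] has regret of order $\Delta^{-1}\log(N/(\delta\Delta))$ per arm with probability $1-\delta$. Posterior criteria were studied by Russo [7] for fixed gaps and by Li et al. [8] for a fixed budget and known threshold. Banihashem et al. [9] bounded the probability that optimism at a fixed confidence level abandons the best arm. To our knowledge, no earlier result improves on the order $1/\Delta$, or on the usual worst-case order $\sqrt T$, for sufficing regret.

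In this paper we determine the optimal exponent of sufficing regret for every $N\ge2$ and $\delta\in(0,1/2)$. Let $\lambda(y)$ be the exponent for which a Brownian motion stays above $-y\sqrt s$ on $[1,t]$ with probability of order $t^{-\lambda(y)/2}$, and let $\Phi$ be the standard normal distribution function. The answer is governed by

$$\theta=\min_{2\le r\le N} r\,\lambda(z_r),\qquad \Phi(z_r)^{r-1}=1-\delta. \tag{1}$$

The index $r$ counts nearly tied arms that together keep the agent in doubt.

The saving comes from sampling to a foregone conclusion [10], [11], and the exponent $\lambda$ comes from the theory of square-root boundaries [12], [13]. In the classical setting, the experimenter must stop sampling to preserve a chance conclusion. A bandit agent never stops, but it can leave the rival arms untouched while they look bad. The main difficulty is to divide the allowance $\delta$ among the rivals online. We do so with exponential weights [14], and lose nothing in the exponent even against an agent who sees its future rewards.

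Section II states the problem, and Section III studies the exponent (1). Section IV proves the lower bound, and Section V gives the algorithm and its analysis. Section VI derives the minimax rate and treats related problems. Section VII gives numerical values, and Section VIII concludes.

## II. The $\delta$-sufficing multi-armed bandit problem

Fix $N\ge2$ and $\delta\in(0,1/2)$. Constants may depend on $N$, $\delta$ and tuning parameters, but never on the mean rewards.

### A. Gaussian rewards

Arm $j$ has independent $\mathcal N(m_j,1)$ rewards and gap $\Delta_j=\max_l m_l-m_j$. We realize the sum of its first $n$ rewards as $nm_j+W_j(n)$, where the $W_j$ are independent standard Brownian motions. Write $\bar m_j(n)$ for the average of these rewards and $Z_j(n)=W_j(n)/\sqrt n$.

A policy, possibly randomized, begins by pulling each arm once. Let $n_j$ be the current count of arm $j$, and let $\bar m_j=\bar m_j(n_j)$. Under the uninformative prior used in [2], the posteriors are independent $\mathcal N(\bar m_j,1/n_j)$. The posterior probability that arm $i$ is best is therefore

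$$P_i=\mathbb E_\xi\prod_{j\ne i}\Phi\Big(\sqrt{n_j}\,\big(\bar m_i-\bar m_j+\xi/\sqrt{n_i}\big)\Big),\qquad \xi\sim\mathcal N(0,1). \tag{2}$$

### B. Sufficing regret

**Definition 1 (Sufficing regret).** A pull of arm $i$ is *doubtful* if it is the first pull of that arm or if $P_i\le1-\delta$ just before it. Let $D_i^T$ count the doubtful pulls of arm $i$ up to time $T$. The sufficing regret is

$$J_T(\mathbf m)=\sum_i\Delta_i\,\mathbb E[D_i^T].$$

We omit $T$ when $T=\infty$. We write $\tau$ for the time of the last doubtful pull, with $\tau=\infty$ if there is none that is last.

This is Problem 3 of [2], in which the agent seeks the unknown highest mean. By [2, Lemma 5], our results also apply to its robust version, Problem 7, with gaps measured in standardized rewards.

### C. Square-root boundaries

Let $\phi=\Phi'$. For $y\in\mathbb R$, let $\lambda(y)$ be the lowest eigenvalue of $f\mapsto-f''+xf'$ on $L^2((-y,\infty),\phi\,dx)$ with $f(-y)=0$. Set $\lambda(\infty)=0$.

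We use the following standard facts. The eigenvalue is simple and isolated, with a positive eigenfunction. The map $\lambda$ is a continuous decreasing bijection from $(-\infty,\infty]$ onto $[0,\infty)$. It is smooth on $\mathbb R$, and $\lambda(0)=1$. The next lemma is a version of the classical estimates in [12], [13].

**Lemma 1 (Persistence).** *Let $W$ be a standard Brownian motion.*

1. *If the intervals $[a_l,b_l]\subset[1,\infty)$, $1\le l\le k$, have disjoint interiors, then*
$$\Pr\big[W(s)>-y_l\sqrt s\ \text{ on }[a_l,b_l]\text{ for every }l\big]\le\prod_l(b_l/a_l)^{-\lambda(y_l)/2}.$$
2. *Let $0<2\eta<y\le\infty$ and $K>1$. For some $c>0$ and all large $t$, with probability at least $c\,t^{-\lambda(y)/2}$, the ratio $W(s)/\sqrt s$ exceeds $-y$ on $[1,t]$ and lies in $[-2\eta,-\eta]$ on $[t/K,t]$.*

*Proof.* The process $e^{-s}W(e^{2s})$ is a stationary Ornstein–Uhlenbeck process with generator $f''-xf'$. Its semigroup $\mathcal K^y_s$, killed at $-y$, has norm $e^{-\lambda(y)s}$ on $L^2(\phi\,dx)$. The probability in statement 1 has the form $\langle1,\mathcal K1\rangle$, where $\mathcal K$ is a product of killed and unkilled semigroups. It is at most the product of their norms.

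For statement 2, let $g(x)$ be the probability that the process started at $x$ stays in $[-2\eta,-\eta]$ for time $\frac12\log K$. The required probability is $\langle1,\mathcal K_s^yg\rangle$ with $s=\frac12\log(t/K)$. As $s\to\infty$, the operator $e^{\lambda(y)s}\mathcal K^y_s$ converges to the projection onto the positive eigenfunction. Since $g\ge0$ is not almost everywhere zero, the claim follows. ∎

## III. The sufficing exponent

Suppose the mean of one arm is known accurately, and each rival $j$ sits $y_j$ posterior standard deviations below it. Then (2) is close to $\prod_j\Phi(y_j)$, so the rivals share a budget $U=-\log(1-\delta)$ for the quantities $-\log\Phi(y_j)$. Define $\Lambda$ by $\Lambda(-\log\Phi(y))=\lambda(y)$. It is continuous and increasing, with $\Lambda(0)=0$.

**Lemma 2 (Concavity).** *The function $\Lambda$ is concave on $[0,\log2]$.*

*Proof.* Fix $y\ge0$, and put $p=-\lambda'(y)\ge0$, $h=\phi(y)/\Phi(y)$ and $S=y+h$. Since $\Lambda'=p/h$ and $h'=-hS$, it suffices to show $\lambda''\le pS$.

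Multiply the eigenfunction by $\sqrt\phi$ and shift to $d=x+y$. This gives the normalized ground state $\psi$ of $-\partial_d^2+(d-y)^2/4$ on $(0,\infty)$, with $\psi(0)=0$ and eigenvalue $\lambda+\frac12$. Give $d$ the density $\psi^2$. Let $X=d-y$, $V=\operatorname{Var}X$ and $I=\int(\psi')^2$. First-order perturbation gives $\mathbb EX=2p$.

Replacing $y$ by $y+\varepsilon$ adds $-\varepsilon X/2+\varepsilon^2/4$ to the potential. The test function $\psi e^{a\varepsilon d}$ then gives

$$\lambda(y+\varepsilon)\le\lambda(y)-p\varepsilon+\big(a^2-aV+\tfrac14\big)\varepsilon^2+O(|\varepsilon|^3).$$

Taking $a=V/2$, we obtain $\lambda''\le(1-V^2)/2$.

The Rayleigh quotient is stationary under dilations of $d$, which gives $4I=\mathbb E[(X+y)X]=V+4p^2+2yp$. Heisenberg's inequality $4IV\ge1$ therefore yields

$$1-V^2\le2pV(y+2p).$$

Suppose that $1-V^2>2pS$. Then $V<1$, $\;S<V(y+2p)$ and $2p<(1-V^2)/S$. Hence $S^2<V(yS+1-V^2)$. Subtracting $yS$ gives

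$$hS<(1-V)(V+V^2-yS)\le(1-V)(2V-y^2)\le\tfrac12(1-y^2/2)_+^2\le\tfrac12e^{-y^2}=\pi\phi(y)^2 .$$

On the other hand, $\Phi(y)^2\le\frac14+2\phi(0)y\Phi(y)$, so $\pi\phi\Phi^2\le\phi+y\Phi$. It follows that $hS=\phi(\phi+y\Phi)/\Phi^2\ge\pi\phi^2$, a contradiction. Thus $\lambda''\le(1-V^2)/2\le pS$. ∎

**Lemma 3 (Sharing the allowance).** *Let $y_1,\dots,y_N\in(-\infty,\infty]$ satisfy $\sum_j\lambda(y_j)<\theta$, and let $y_i$ be the smallest. Then $\prod_{j\ne i}\Phi(y_j)>1-\delta$.*

*Proof.* Order the numbers $u_j=-\log\Phi(y_j)$ as $u_1\ge\dots\ge u_N$, and suppose $\sum_{j\ge2}u_j\ge U$. Lower $u_1$ to $u_2$, then scale all entries so that $\sum_{j\ge2}u_j=U$. This does not increase $\sum_j\Lambda(u_j)$.

For $2\le r\le N$, consider the vector whose first $r$ entries equal $U/(r-1)$ and whose other entries vanish. Then $u$ is the convex combination of these vectors with weights $(r-1)(u_r-u_{r+1})/U$, where $u_{N+1}=0$. Since $U<\log2$, Lemma 2 gives

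$$\sum_j\Lambda(u_j)\ge\min_r r\Lambda\big(U/(r-1)\big)=\theta,$$

a contradiction. ∎

Write $z=z_2=\Phi^{-1}(1-\delta)$. Concavity also gives $\Lambda(U/(r-1))\ge\Lambda(U)/(r-1)$, so

$$\frac N{N-1}\lambda(z)\le\theta\le2\lambda(z)<2. \tag{3}$$

In particular, $\theta$ stays bounded away from zero as $N$ grows.

## IV. Bound on optimal performance

Let $\mathbf e_l$ be the $l$th coordinate vector.

**Theorem 4 (Sufficing regret lower bound).** *There is $c>0$ such that every policy has the following properties.*

1. *If $\mathbf m=0$ and $t$ is large, then with probability at least $c\,t^{-\theta/2}$, at least half of the first $t$ pulls are doubtful.*
2. *If $\Delta$ is small and $T\ge\Delta^{-2}$, then $\max_lJ_T(\Delta\mathbf e_l)\ge c\,\Delta^{\theta-1}$.*

*Proof.* Let $r$ attain (1). Put $y_j=z_r$ for $j\le r$ and $y_j=\infty$ for $j>r$. Take $\eta=z/3$ and a constant $K\ge4N$ to be chosen below. Let $\mathcal E$ be the event that, for every arm $j$,

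$$\sqrt n\,\bar m_j(n)>-y_j\quad(n\le t),\qquad \sqrt n\,\bar m_j(n)\in[-2\eta,-\eta]\quad(t/K\le n\le t).$$

When $\mathbf m=0$, Lemma 1 and independence give $\Pr[\mathcal E]\ge c\,t^{-\theta/2}$.

On $\mathcal E$, consider one of the first $t$ pulls, made of an arm $i$ with $n_i\ge t/(4N)$. We show that it is doubtful.

*Case 1: some $j\ne i$ has $n_j\ge t/K$.* Then

$$P_i\le\Phi\bigg(\frac{\bar m_i-\bar m_j}{\sqrt{1/n_i+1/n_j}}\bigg)\le\Phi(2\eta)<1-\delta.$$

*Case 2: every $j\ne i$ has $n_j<t/K$.* Put $a_j=\sqrt{n_j/n_i}\le\sqrt{4N/K}$. By (2),

$$P_i\le F(a):=\mathbb E_\xi\prod_{j\le r,\ j\ne i}\Phi\big(z_r+a_j(\xi-\eta)\big).$$

The product has at least $r-1$ factors, so $F(0)\le1-\delta$. The function $F$ is continuously differentiable. Each of its partial derivatives at zero is negative, because $\mathbb E[\xi-\eta]<0$. For $K$ large enough we therefore have $F(a)\le F(0)\le1-\delta$.

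At most $t/4+N\le t/2$ of the first $t$ pulls are made with $n_i<t/(4N)$. This proves statement 1.

For statement 2, take $t=\lfloor\Delta^{-2}\rfloor$. On the first $t$ rewards of all the arms, the likelihood ratio of $\Delta\mathbf e_l$ to $0$ is $\exp(\Delta t\,\bar m_l(t)-\Delta^2t/2)$. On $\mathcal E$ this is at least $e^{-2\eta-1/2}$. Hence

$$\sum_lJ_T(\Delta\mathbf e_l)\ge e^{-2\eta-1/2}\,\Delta\,\mathbb E_0\Big[\mathbf 1_{\mathcal E}\sum_l\sum_{i\ne l}D_i^t\Big]\ge c\,\Delta\,t^{1-\theta/2}.\qquad∎$$

The event $\mathcal E$ forces doubt under every order of pulls. The bound therefore holds even for an agent who is shown the first $t$ rewards of every arm in advance, provided its posterior uses only the rewards it has collected.

## V. The shared-quantile UCL algorithm

The algorithm uses the UCL index of [2], but gives each arm its own quantile. The quantiles share a total persistence exponent just below $\theta$, with most of it assigned to the arms sampled most often.

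### A. Decision heuristic

Fix $\gamma\in(0,1/7)$ and an integer $A\ge2$ with $Ne^{-\gamma A}\le\gamma$ and $N\lambda(A^3)\le\gamma\theta$. Let $t_k=4^{k^2}$. Arm $j$ is in *block* $b_j=k$ when $t_{k-1}\le n_j<t_k$. Put

$$L=\max_jb_j,\qquad w_j=\frac{e^{\gamma b_j}}{\sum_le^{\gamma b_l}}.$$

Call arm $j$ *lagging* if $b_j\le L-A$. Define

$$y_j=\begin{cases}\lambda^{-1}\big((1-2\gamma)\theta w_j\big),&j\text{ not lagging},\\ L^3,&j\text{ lagging},\end{cases}\qquad Q_j=\bar m_j+\frac{y_j}{\sqrt{n_j}}. \tag{4}$$

After the initial pulls, the algorithm computes the quantiles (4) and proceeds in stages. In each stage, $b$, $L$ and $w$ denote their values at the start of that stage.

1. With the quantiles fixed, repeatedly pull an arm with the largest $Q_j$. End the stage when some arm $i$ reaches $n_i=t_{b_i}$. We say that $i$ *completes* the stage.
2. If $b_i=L$ and
$$\bar m_i-\max_{j\ne i}Q_j\ge\rho_L:=L^4/\sqrt{t_L},$$
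*retain* the quantiles for the next stage. Otherwise recompute them from (4) using the new blocks.

A stage is *fresh* if its quantiles have just been computed.

An arm that is not lagging has $w_j\ge e^{-\gamma A}/N$. Its quantile therefore satisfies $|y_j|\le Y$ for a constant $Y$. Also $\sum_j\lambda(y_j)\le(1-\gamma)\theta$, and an arm in the highest block has the smallest quantile. By Lemma 3 and compactness, there is $\kappa>0$ such that the quantiles (4) satisfy

$$\prod_{j\ne i}\Phi(y_j)\ge1-\delta+\kappa\quad\text{whenever }b_i=L. \tag{5}$$

After a retention, the completing arm is alone in the highest block. Consecutive retentions are therefore made by the same arm, and that arm was in the highest block when the quantiles were last computed. So (5) holds for the completing arm at every retention.

### B. Performance

**Theorem 5 (Regret of the shared-quantile UCL algorithm).** *For every $\varepsilon>0$, there are $\gamma$ and $C$ such that, for all $\mathbf m\in\mathbb R^N$:*

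1. *the last doubtful time satisfies $\Pr[\tau>t]\le C\,t^{-\theta/2+\varepsilon}$ for all $t\ge1$;*
2. *each suboptimal arm satisfies $\mathbb E[D_i]\le C\big(1+\Delta_i^{\theta-2-\varepsilon}\big)$;*
3. *the sufficing regret satisfies*
$$J(\mathbf m)\le C\sum_{i:\Delta_i>0}\big(\Delta_i+\Delta_i^{\theta-1-\varepsilon}\big).$$

We prove the theorem from two lemmas. Let $B$ be an integer above a sufficiently large constant $B_0$, and put $k_0=\lceil2\sqrt B\rceil$. Let $\mathcal G_B$ be the event that, for every arm $j$, every $k\ge B$ and every $n\le t_k$,

$$|Z_j(n)|\le k^2,\qquad \sup_{s\in[n,n+1]}|W_j(s)-W_j(n)|\le k^2 .$$

A union bound gives $\Pr[\mathcal G_B^c]\le Ce^{-B^4/4}$.

**Lemma 6 (A late retention is final).** *On $\mathcal G_B$, suppose arm $i$ completes a stage with $L=k\ge k_0$ and the quantiles are retained. Then arm $i$ is played forever, and no later pull is doubtful.*

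*Proof.* We first show that $|\bar m_i(n)-m_i|\le\rho_k/16$ for all $n\ge t_k$. For $n\le t_{\max(k,B)}$, this follows from $\max(k,B)^2\le k^4/16$. For $t_{l-1}<n\le t_l$ with $l>\max(k,B)$, the error is at most

$$l^2/\sqrt{t_{l-1}}\le(k+1)^2/\sqrt{t_k}\le\rho_k/16.$$

Let $\ell=\max_{j\ne i}Q_j$ at the retention. Then $\bar m_i(n)-\ell\ge\frac78\rho_k$ for all $n\ge t_k$. This margin exceeds $Y/\sqrt{t_k}$, so $Q_i$ remains the largest index. It also exceeds $\rho_l$ for every $l>k$, so the quantiles are always retained.

Finally, arm $i$ is best if its mean lies above $\ell$ and all the other means lie below $\ell$. By (5),

$$P_i\ge\Phi\big(\sqrt{n_i}(\bar m_i-\ell)\big)\prod_{j\ne i}\Phi(y_j)\ge\Phi\big(\tfrac78k^4\big)(1-\delta+\kappa)>1-\delta.\qquad∎$$

**Lemma 7 (Retention is not delayed for long).** *Let $\mathcal N_B$ be the event that no stage with $k_0\le L\le B$ ends in a retention. Uniformly in $\mathbf m$,*

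$$\Pr[\mathcal G_B\cap\mathcal N_B]\le C\,2^{-(1-6\gamma)\theta B^2}.$$

*Proof.* Choose $\eta\in(0,1)$ such that $\lambda(y+2\eta)\ge(1-\gamma)\lambda(y)$ for $|y|\le Y$. Work on $\mathcal G_B\cap\mathcal N_B$. There are at most $NB$ stages with $L\le B$, and $|Z_j(n_j)|\le B^2$ throughout them. Those with $k_0<L\le B$ are fresh. We show that the Brownian motions must stay above square-root boundaries on a large collection of intervals.

*Step 1: dips.* In this step we consider only stages with $k_0<L\le B$. Say that arm $j$ *dips* at $n$ if it is not lagging, it is pulled when $n_j=n$, and $Z_j(n)\le-y_j-\eta$. Call the stage *free* if some arm $j$ dips at $n$ and ends the stage with count $n'\ge B^{10}n$. We claim that such an arm completes the stage, and that

$$\sum_{\text{free stages}}w_j\le N^2/\gamma. \tag{6}$$

At the dip, the largest index is $Q_j\le m_j-\eta B^5/\sqrt{n'}$. Within a stage the second-largest index never increases, because only a largest index is changed. It therefore stays at or below this value.

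When arm $j$ reaches count $n'$, its index is at least $m_j-(B^2+Y)/\sqrt{n'}$, which is larger. It would be pulled again unless the stage ended at that moment. Thus $j$ completes the stage, $n'=t_{b_j}$, and at the end of the stage

$$Q_l\le m_j-\eta B^5/\sqrt{n'}\qquad(l\ne j). \tag{7}$$

In particular, $\bar m_j-\max_{l\ne j}Q_l\ge B^4/\sqrt{n'}$. Since there is no retention, we must have $b_j<L$.

Choose an arm $l$ with $b_l=L$. It has $n_l\ge n'$, so (7) gives

$$m_j-m_l>2(B^2+Y)/\sqrt{n'}.$$

From then on, $Q_l<Q_j$ whenever $l$ is not lagging. Arm $l$ can therefore complete a stage only while lagging. Since $A\ge2$, it is never in the highest block again once $L$ increases.

It follows that $L$ takes at most $N$ values over the free stages. For a given value of $L$ and a given completing arm $j$, the blocks $b_j<L$ are distinct and $w_j\le e^{-\gamma(L-b_j)}$. These weights sum to at most $1/\gamma$, which proves (6).

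*Step 2: a potential.* Let $\Psi=\gamma^{-1}\log\sum_je^{\gamma b_j}$. A stage completed by $i$ increases $\Psi$ by at most $\min\{1,e^\gamma w_i\}$. Since $w_i=e^{-\gamma(\Psi-b_i)}$, we have $w_i(\Psi-b_i)\le1/\gamma$. The increase in $\Psi^2$ is therefore at most

$$e^\gamma w_i(2\Psi+1)\le e^\gamma\big[(2b_i-1)w_i+2+2/\gamma\big].$$

Over the stages with $L\le B$, the potential rises from a constant to more than $B$. Summing over these stages, with $i$ the completing arm, gives

$$\sum(2b_i-1)w_i\ge e^{-\gamma}B^2-O(B).$$

We discard three kinds of stage:

- Stages with $b_i\le k_0$ contribute at most $Nk_0^2=O(B)$.
- Stages completed by a lagging arm contribute at most $Ne^{-\gamma A}B^2\le\gamma B^2$.
- Free stages contribute $O(B)$, by (6).

Call the remaining stages *charged*. They satisfy

$$\sum_{\text{charged}}(2b_i-1)w_i\ge(1-2\gamma)B^2-O(B). \tag{8}$$

*Step 3: boundaries.* Call $[4^{v-1},4^v]$, $v\ge1$, a *cell*. Block $k$ spans $2k-1$ cells. Consider a charged stage completed by $i$, and let $y_i$ be the quantile of $i$ in that stage.

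Arm $i$ was pulled at every count in block $b_i$, always in stages with $k_0<L\le B$. During this block, $L$ could only increase and $w_i$ could only decrease. So arm $i$ was never lagging in the block, and its quantile never exceeded $y_i$. Every $n$ in the block with $Z_i(n)\le-y_i-\eta$ is therefore a dip.

For such a dip, let $n'$ be the count of arm $i$ at the end of the stage containing it. If $n'\ge B^{10}n$, then by Step 1 that stage is free and completed by $i$. It would then be the charged stage itself, which is impossible. Hence $n\in(n'/B^{10},n')$.

Over all arms and stages there are at most $N^2B$ such windows, and each meets $O(\log B)$ cells. For each arm, delete the cells that meet its windows. On every remaining cell of a charged block,

$$W_i(s)>-(y_i+2\eta)\sqrt s. \tag{9}$$

To pass from integers to real $s$ here, we used the oscillation bound in $\mathcal G_B$ together with $\sqrt s\ge2^{k_0^2}\ge2^{4B}$.

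By (4), (8) and the choice of $\eta$, the sum of $\lambda(y_i+2\eta)$ over the remaining cells is at least

$$(1-\gamma)(1-2\gamma)^2\theta B^2-O(B\log B)\ge(1-5\gamma)\theta B^2-O(B\log B). \tag{10}$$

*Step 4: union bound.* The list of arms, cells and boundaries in (9) is determined by three things: the order in which arms complete stages, the set of charged stages, and the $O(B\log B)$ deleted cells. There are $\exp(O(B\log^2B))$ possible lists.

For each fixed list satisfying (10), Lemma 1 and the independence of the $W_j$ bound the probability of (9) by $2^{-(1-5\gamma)\theta B^2+O(B\log B)}$. Summing over lists proves the lemma. ∎

*Proof of Theorem 5.* Let $H$ be the supremum of $L$ over the stages that contain a doubtful pull, with $H=1$ if there are none. By Lemma 6, $\{H>B\}\cap\mathcal G_B\subset\mathcal N_B$. Lemma 7 then gives

$$\Pr[H>B]\le C\,2^{-(1-6\gamma)\theta B^2}. \tag{11}$$

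We have $\tau\le Nt_H$, $\;2^{-B^2}=t_B^{-1/2}$ and $t_{B+1}=t_B^{1+o(1)}$. Statement 1 follows for small $\gamma$.

For statement 2, let $\Gamma$ be the least $B>B_0$ for which $\mathcal G_B$ holds. Then $\mathbb E[t_\Gamma]\le C$. Let $B_i>A$ be the least integer such that $2k^3/\sqrt{t_{k-A}}\le\Delta_i/2$ for all $k\ge B_i$. Then $t_{B_i}\le C(1+\Delta_i^{-2-\gamma})$.

Consider a doubtful pull of arm $i$ in a stage with $L>\max\{\Gamma,B_i\}$. By Lemma 6 the stage is fresh. Moreover, $|Z_j(n_j)|\le L^2$ and $|y_j|\le L^3$ for every $j$.

Let $i^*$ be a best arm. If it is lagging, then $Q_{i^*}\ge m_{i^*}$. Otherwise $n_{i^*}\ge t_{L-A}$, and so $Q_{i^*}\ge m_{i^*}-\Delta_i/2$. Since $Q_{i^*}\le Q_i\le m_i+2L^3/\sqrt{n_i}$, in both cases $n_i\le16H^6/\Delta_i^2$. Therefore

$$D_i\le t_\Gamma+CH^6\big(1+\Delta_i^{-2-\gamma}\big).$$

We also have $D_i\le t_H$. Put $q=(1-7\gamma)\theta/2$, which lies in $(0,1)$ by (3). Using $\min\{a,b\}\le a^qb^{1-q}$,

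$$\mathbb E[D_i]\le C+C\,\mathbb E\big[t_H^{\,q}H^6\big]\big(1+\Delta_i^{-2-\gamma}\big)^{1-q}.$$

The expectation on the right is bounded by (11), and $(2+\gamma)(1-q)\to2-\theta$ as $\gamma\to0$. This proves statement 2. Multiplying by $\Delta_i$ and summing gives statement 3. ∎

The bound for each arm depends only on its own gap. It remains valid when other arms are tied with it or with each other.

## VI. Consequences for satisficing problems

### A. Minimax regret

**Corollary 8 (Optimal sufficing regret).** *As $T\to\infty$,*

$$\inf_{\text{policies}}\ \sup_{\mathbf m:\ \max_i\Delta_i\le1}J_T(\mathbf m)=T^{\max\{1-\theta,0\}/2+o(1)}.$$

*If $\theta>1$, the left side is bounded. Moreover, $\theta/2$ is the supremum of the exponents $a$ for which some policy has $\sup_{\mathbf m}\Pr[\tau>t]=O(t^{-a})$.*

*Proof.* The lower bound follows from Theorem 4 with $\Delta=T^{-1/2}$, and from the cost of the initial pulls.

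For the upper bound, apply Theorem 5. Statement 2 handles arms with $\Delta_i>T^{-1/2}$. For the other arms, statement 1 gives $\mathbb E[D_i^T]\le\mathbb E\min\{\tau,T\}\le CT^{1-\theta/2+\varepsilon}$. If $\theta>1$, use statement 3 with $\varepsilon<\theta-1$.

The last claim combines statement 1 of Theorem 4 with statement 1 of Theorem 5. ∎

For $\varepsilon<\theta$, the bound in Theorem 5 is integrable at zero gap, whereas $1/\Delta$ is not. Hence the infinite-horizon sufficing regret has a finite average under any distribution of $\mathbf m$ with finite mean whose differences $m_i-m_j$ have bounded densities.

### B. Fixed quantiles

The $\delta$-sufficing UCL algorithm, as stated in [2], uses the single quantile $y=\Phi^{-1}(1-\delta/2)$. Rules of this kind go back to interval estimation [15]. The next result explains why we let the quantiles vary.

**Proposition 9 (Fixed-quantile UCL).** *Consider the policy that maximizes $Q_j=\bar m_j+y/\sqrt{n_j}$ for a fixed $y>0$.*

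1. *If $\Phi(y)^{N-1}<1-\delta$, then $J(\mathbf m)=\infty$ whenever some arm is suboptimal.*
2. *For every $\varepsilon>0$ and all small $\Delta$, $\ \max_lJ(\Delta\mathbf e_l)\ge c\,\Delta^{2\lambda(y)-1+\varepsilon}$.*

*Proof.* For statement 1, fix a suboptimal arm $i$ and $a>0$ with $\Phi(y+2a)^{N-1}<1-\delta$. With positive probability, every other arm starts with $Q_j\in(m_i-2a,m_i-a)$, and $W_i(n)>-an$ for all $n\ge1$. On this event arm $i$ is played forever, and

$$P_i\to\prod_{j\ne i}\Phi(m_i-\bar m_j)\le\Phi(y+2a)^{N-1}<1-\delta.$$

For statement 2, repeat the proof of Theorem 4 with $\eta=\min\{y,z\}/3$, with $y_1=y_2=y-a$ for a small $a\in(0,\eta)$, and with the other $y_j$ infinite. On $\mathcal E$, suppose arm $i$ is pulled with $n_i\ge t/(4N)$. Any $j\in\{1,2\}\setminus\{i\}$ satisfies

$$a/\sqrt{n_j}<Q_j\le Q_i\le y/\sqrt{n_i}.$$

Thus Case 1 always applies if $K\ge4N(y/a)^2$. The rest of that proof goes through with $2\lambda(y-a)$ in place of $\theta$. ∎

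Under Definition 1, the quantile in [2] is therefore polynomially suboptimal for $N=2$, because it exceeds $z$. It gives infinite regret for $N\ge4$, because $(1-\delta/2)^3<1-\delta$. More generally, a fixed quantile needs $y\ge z_N$ to have finite regret. Its saving in the exponent is then at most $2\lambda(z_N)$, which tends to zero as $N$ grows, while $\theta\ge\lambda(z)$.

### C. Scope of the saving

**Remark 10 (Confidence and correctness).** Sufficing concerns the agent's posterior, and gives no PAC guarantee. By Lemmas 6 and 7, the arm that our algorithm plays at time $t$ is played forever with probability tending to one, uniformly in $\mathbf m$. Take $t=\lfloor1/\Delta\rfloor$. The laws of the first $t$ rounds under $\Delta\mathbf e_l$ and under $0$ differ by $o(1)$ in total variation. Averaged over $l$, the probability of settling on the best arm thus tends to $1/N$ as $\Delta\to0$. This is why the PAC lower bound of [16], invoked in [2, Corollary 3], does not apply to doubtful pulls.

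**Remark 11 (Known thresholds).** The saving disappears when the agent must instead be confident of exceeding a known threshold. Take the threshold to be $0$, with one mean equal to $\Delta$ and the others equal to $-\Delta$. In the proof of Theorem 4, set every $y_j=\infty$, so that $\mathcal E$ has probability bounded away from zero. On $\mathcal E$, an arm with $t/(4N)\le n_i\le t$ has posterior probability below $1/2$ of exceeding the threshold. The same change of measure gives regret at least $c/\Delta$ on one of these $N$ instances, for every $\delta<1/2$.

## VII. Numerical examples

For $y>0$, the eigenvalue $\lambda(y)$ is the zero in $(0,1)$ of the parabolic cylinder function $\lambda\mapsto D_\lambda(-y)$. Equivalently, it solves

$$\sum_{k\ge0}\frac{(\sqrt2\,y)^k}{k!}\,\Gamma\Big(\frac{k-\lambda}2\Big)=0,$$

where $\Gamma$ now denotes the gamma function. The table gives rounded values for two arms, where $\theta=2\lambda(z)$. The proofs do not use these values.

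| Confidence $1-\delta$ | $\theta$ | Rate in the gap | Rate in the horizon |
|---|---|---|---|
| 99% | 0.11 | $\Delta^{-0.89}$ | $T^{0.45}$ |
| 95% | 0.34 | $\Delta^{-0.66}$ | $T^{0.33}$ |
| 90% | 0.56 | $\Delta^{-0.44}$ | $T^{0.22}$ |
| 77.8% | 1.00 | $\Delta^{o(1)}$ | $T^{o(1)}$ |

Below about 77.8% confidence, the two-armed regret is bounded uniformly over the horizon and over all gaps up to one.

For three arms at 95% confidence, the minimum in (1) is attained at $r=3$ and gives $\theta\approx0.315$. In this case a three-way tie is harder than a two-way tie.

## VIII. Conclusion

We determined the optimal exponent of sufficing regret in Gaussian bandit problems for every number of arms and every confidence level above one half. The confidence level enters through a boundary-crossing eigenvalue, and it changes the power of both the gap and the horizon. A UCL algorithm approaches this exponent by sharing its quantiles among the arms.

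Several questions remain. The upper bound loses an arbitrarily small power, and the block schedule was chosen for the proof rather than for practical horizons. We do not know whether the lower bound $\Delta^{\theta-1}$ can be attained up to a constant. We also treated only the uninformative prior. It would be useful to extend the analysis to correlated priors, where sampling one arm changes the agent's beliefs about the arms it has abandoned.
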